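# A Water-Filling Law for Decentralized Bayesian Learning of Smooth Regression Models over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents on a graph must learn a parameter that none of them may be able to identify alone, and each can send only a compressed posterior. We determine how fast this can be done for Gaussian-noise regression with fixed dimension and a fixed number of agents. The regression functions are private, have $s\ge2$ bounded derivatives, and jointly identify the parameter. With $n$ samples per agent and $B$ bits per message, the minimax error of agent $i$ after $t$ rounds has order $n^{-1/2}+B^{-e_i(t)}$, up to changing $B$ by factors polynomial in $t$ and $\log n$. The exponent solves an explicit water-filling recursion, valid for every sequence of directed graphs. The lower bound covers all protocols. It is attained by a rule that updates, projects and pools posteriors without knowing the network.

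We also analyze the Gaussian variational rule of Lalitha et al., including its projection step. On a fixed strongly connected graph, with full covariances, growing batches and a shared initialization near the truth, it reaches error $O(n^{-1/2})$ in $\mu\log_2\log n+O(1)$ rounds. Here $\mu$ is a maximum cycle mean of graph distances. For $s=2$, no protocol with polylogarithmic messages improves the leading term.

## 1 Introduction

A device that learns from its own data often sees only part of a model. Lalitha et al. [1] proposed that such devices cooperate by exchanging posteriors. Each agent updates its posterior with local data, projects the result onto a tractable family, and pools it log-linearly with those of its neighbors. Three difficulties meet in this design.

(i) *Partial identification:* local data may confine the parameter only to a curved surface, however many samples are available.

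(ii) *Finite messages:* a short message can describe such a surface accurately only on a small region, and the sender does not yet know which region matters.

(iii) *Unequal delays:* the information that locates this region comes from several agents and arrives at different times.

The convergence theorem of [1] assumes a finite parameter set and no projection, so it does not address how these difficulties interact. Three questions remain. What does compression cost? Can a protocol of a different kind do better than posterior exchange? How does the best possible rate depend on the graph and on the placement of the data?

**Contributions:** We answer these questions for Gaussian-noise regression with private $C^s$ regression functions that jointly identify the parameter. The dimension and the number of agents are fixed, and all links carry $B$ bits per round.

(i) We find the exact exponent of $B$ in the minimax error, for every agent, every round and every deterministic sequence of directed graphs (Theorem 1).

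(ii) We show that one rule of the update–project–pool form attains all these exponents simultaneously. It uses a new posterior family and needs no knowledge of the graphs.

(iii) On a fixed strongly connected graph, with $\log^2n\le B\le n$, we determine up to an additive constant the number of rounds needed to reach the centralized rate (Corollary 1).

(iv) We prove that the full-covariance Gaussian rule of [1], started near the truth and run with growing batches, attains the optimal leading term for $C^2$ models and polylogarithmic messages (Theorem 2). The likelihoods need not be log-concave.

**Related Work:** Log-linear pooling without projection is analyzed for finite parameter sets in [1–3] and for continuous ones in [4]. Repeated Gaussian projection is analyzed in [5] for a single learner with concave log-likelihoods. Limits on decentralized decision-making are studied in [6]. Communication lower bounds for estimation, such as [7–9], mainly concern the compression of samples from a publicly known model. Here the difficulty lies in compressing private likelihoods. Bit and round bounds for distributed convex optimization appear in [10–12], and a quantized Newton method appears in [13].

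The closest lower bounds are those for intersecting two curves held by two parties [14, 15], which are related to pointer chasing [16]. We take from them the idea of hiding a chain of pointers in an intersection problem. Those results do not involve smoothness, several surfaces of different dimensions, or network delays. We know of no earlier exact tradeoff in that setting.

Our proof uses the density-restoring partition of [17] and a comparison with bit-fixing sources as in [18]. Such partitions were applied to pointer chasing in [19]. Here each agent's partition is built from its local history, so that the argument respects delays. Our posterior family combines set inversion [20] with piecewise polynomial approximation [21]. The Gaussian stationarity equations come from [22, 23], and the squaring of errors behind Theorem 2 is that of Newton's method. Cycle means were used to study federated learning throughput in [24].

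**Notation:** We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. The maximum norm is $|\cdot|$, the Euclidean or operator norm is $\|\cdot\|$, and $\|x\|_P^2=x^TPx$. Unless stated otherwise, constants $c,C$ and $O(\cdot)$ depend only on the quantities $N,d,s,K,\rho$ introduced below. They do not depend on $n$, $B$, $t$ or the graphs.

## 2 Problem Formulation

**The Model:** The unknown parameter $\theta^*$ lies in $\Theta=[0,\rho]^d$, where $d\ge2$ and $0<\rho\le1$. Agent $i\in[N]$ holds a function $g_i:\mathbb R^d\to\mathbb R^d$ and $n$ samples from $\mathcal N(g_i(\theta^*),I)$, with sample mean $\bar y_i$. All samples are independent. Only agent $i$ knows $g_i$, and any exchange of information about $g_i$ counts as communication.

**Example 1 (Regression with private inputs).** Agent $i$ repeatedly observes noisy labels at private inputs $x_{i1},x_{i2},\dots$ of a predictor $f$. Then $g_i(\theta)=(f(\theta,x_{i1}),f(\theta,x_{i2}),\dots)$, with unused outputs set to zero. A linear $f$ gives a fixed-design version of Example 1 of [1]. A nonlinear $f$ makes the locally identified set curved.

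**The Communication Network:** Each round $t=1,2,\dots$ has a deterministic directed graph on $[N]$. Let $\mathcal N_t(i)$ consist of $i$ and the agents with an edge into $i$ in that round.

For $j\ne i$, let $\sigma_{ij}(t)$ be the last round in which a message from $j$ can leave and still reach $i$ by the end of round $t$. Formally, it is the largest $u$ for which some walk from $j$ to $i$ uses edges in rounds $u=u_1<\dots<u_m\le t$. It is $0$ if no such walk exists. On a fixed graph,
$$\sigma_{ij}(t)=(t+1-\operatorname{dist}(j,i))_+ .$$

**Definition 1.** In a *protocol*, every agent sends $B$ bits along each outgoing edge in each round. Its messages and its estimate $\hat\theta_i(t)$ are arbitrary measurable functions of its own $g_i$, its samples, the messages received so far, and public or private randomness.

### 2.1 Decentralized Learning Rule

Fix an integer $s\ge2$ and put $\varepsilon=C_0/\sqrt n$. The constants $C_0,C_1,C_2$ are chosen in Section S.1.

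**Definition 2.** A resolution $h\in\{1,\frac12,\frac14,\dots\}$ is *admissible* if $u:=C_1h^s\ge4\varepsilon$. A *slab of width $u$* is a list of closed dyadic cubes $Q\subset[0,1]^d$ of side $h$, each carrying a polynomial $\pi_Q:\mathbb R^d\to\mathbb R^d$ of degree less than $s$. It represents the set
$$\bigcup_Q\{\theta\in Q\cap\Theta:\ |\pi_Q(\theta)|\le u/2\}.$$

The family $\mathcal Q$ consists of uniform distributions on intersections of $N$ slabs, one labeled by each agent. Each slab has at most $k_B=\lfloor B/(C_2\log n)\rfloor$ cubes. Initially every slab is trivial, with $h=1$ and $\pi=0$, so all priors are uniform on $\Theta$. In round $t$, agent $i$ performs four steps.

1. **Local Update:** Multiply the current posterior by the indicator of $\{|g_i(\theta)-\bar y_i|\le\varepsilon\}$. Call the resulting support $S_i$.

2. **Projection:** For each $j\ne i$, retain the narrowest available slab labeled $j$. Build a new slab labeled $i$ at the finest admissible resolution $h$ at which at most $k_B$ cubes meet $S_i$. On each of these cubes, use the Taylor polynomial of $g_i-\bar y_i$ of degree $s-1$ at a corner, with coefficients rounded to multiples of $h^s$.

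3. **Communication:** Send the resulting member $\tilde q_i$ of $\mathcal Q$, encoded by its $N$ slabs, along all outgoing edges.

4. **Consensus:** Set $q_i\propto\prod_{j\in\mathcal N_t(i)}\tilde q_j^{\,W_{ij}}$, with any positive weights. This is the uniform distribution on the intersection of the supports. Store it as the combined list of slabs.

The estimate is any point of the support that remains after applying Step 1 once more. If that set is empty, the estimate is arbitrary.

**Remark 1.** These are the four stages of [1], with two changes. The likelihood is replaced by the indicator of a confidence set, and the projection is an outer approximation instead of a KL minimization.

**Remark 2 (The Gaussian rule).** In the rule of [1], an agent with posterior $q$ takes a fresh batch of $M$ samples with mean $\bar y$. It then chooses a Gaussian $q'$ minimizing
$$\Phi(q')=D_{\rm KL}(q'\|q)+\tfrac M2\,\mathbb E_{q'}\|g_i(\theta)-\bar y\|^2. \tag{1}$$
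For $M=0$ this leaves $q$ unchanged. In terms of means $m$ and precision matrices $P$, pooling gives
$$P_i=\sum_jW_{ij}P_j',\qquad P_im_i=\sum_jW_{ij}P_j'm_j'. \tag{2}$$
We call this the *Gaussian rule* when (1) is minimized over all nondegenerate Gaussians on $\mathbb R^d$.

## 3 Analytic Results: Optimal Rate of Convergence

Fix $K\ge2$ and nonnegative integers $r_1,\dots,r_N$ with sum $d$. We call $\mathcal I=\{j:r_j>0\}$ the set of *informative* agents and require $|\mathcal I|\ge2$.

**Assumption 1.** Each $g_i$ is $C^s$ and satisfies $|g_i(0)|\le K$. Its partial derivatives of orders $1,\dots,s$ are bounded by $K$ on $\mathbb R^d$.

**Assumption 2.** One can select $r_i$ outputs of each $g_i$ so that the resulting map $G:\mathbb R^d\to\mathbb R^d$ satisfies
$$\|G(\theta)-G(\theta')\|\ge\|\theta-\theta'\|/K\qquad\text{for }\theta,\theta'\in\Theta.$$

Assumption 2 is a quantitative form of global learnability. The number $r_i$ counts the directions that agent $i$ is guaranteed to contribute. Additional outputs, and overlap between agents, are allowed.

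Let $R_i(t)$ be the infimum of the radii $R$ for which some protocol achieves
$$\mathsf P(\|\hat\theta_i(t)-\theta^*\|\le R)\ge0.9$$
for all models satisfying both assumptions and all $\theta^*\in\Theta$. The protocol may be tailored to $r$, $i$, $t$ and the entire graph sequence.

Define exponents recursively, starting from $a_j(0)=0$ and writing $a_{ij}(t)=a_j(\sigma_{ij}(t))$. For $t\ge1$, let $x_j(t)$ be the unique solution of the first equation below and set
$$\sum_{k\ne j}r_k\,\big(x_j(t)-a_{jk}(t-1)\big)_+=1,\qquad a_j(t)=s\,x_j(t). \tag{3}$$
Finally, put
$$e_i(t)=\min_{j\in\mathcal I\setminus\{i\}}a_{ij}(t). \tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2 there are constants $c,C>0$ such that, for every graph sequence, every agent $i$, and all $t\ge1$, $n\ge3$ and $B\ge C\log n$,*
$$c\max\Big\{\frac1{\sqrt n},\ \big(CBt^2\log^Cn\big)^{-e_i(t)}\Big\}\ \le\ R_i(t)\ \le\ C\max\Big\{\frac1{\sqrt n},\ \Big(\frac{B}{C\log n}\Big)^{-e_i(t)}\Big\}.$$
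*With probability at least $0.9$, the rule of Section 2.1 meets the upper bound for all $i$ and $t$ simultaneously. It uses neither the graph sequence, nor $r$, nor the selection in Assumption 2.*

All proofs are in the supplementary material.

**Remark 3 (Water-filling).** Before round $t$, agent $j$ knows the $r_k$ directions supplied by agent $k$ to accuracy $B^{-a_{jk}(t-1)}$. Covering its posterior by cubes of side $B^{-x}$ therefore takes about $B^{\sum_kr_k(x-a_{jk})_+}$ cubes. Equation (3) spends exactly the available budget: one unit of water is poured over floors of heights $a_{jk}$ and widths $r_k$, and $x_j$ is the water level. Taylor approximation then multiplies this level by $s$. The lower bound shows that no coding or routing scheme improves the resulting exponent.

For a fixed strongly connected graph, define
$$\mu=\max\ \frac{\operatorname{dist}(j_1,j_2)+\dots+\operatorname{dist}(j_{m-1},j_m)+\operatorname{dist}(j_m,j_1)}{m},$$
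where the maximum is over $m\ge2$ and distinct $j_1,\dots,j_m\in\mathcal I$.

**Corollary 1.** *On a fixed strongly connected graph, $cs^{t/\mu}\le e_i(t)\le Cs^{t/\mu}$ for $t\ge N$. Suppose Assumptions 1 and 2 hold, $n$ is large and $\log^2n\le B\le n$. Then, for any sufficiently large fixed $C'$, the least $t$ with $R_i(t)\le C'/\sqrt n$ is*
$$\mu\log_s\frac{\log n}{\log B}+O(1).$$

**Theorem 2.** *Fix a strongly connected graph and a stochastic matrix $W$ with $W_{ij}>0$ exactly when $j\in\mathcal N(i)$. Let Assumptions 1 and 2 hold with $s=2$, and fix $\delta\in(0,1)$. There is $\rho_0=\rho_0(N,d,K,W,\delta)>0$ such that the following holds for $\rho\le\rho_0$ and large $n$.*

*There are a common Gaussian prior and a deterministic batch schedule, both independent of $(g_j)$ and $\theta^*$, such that the Gaussian rule with messages rounded to $O(\log n)$ bits satisfies, after*
$$T=\mu\log_2\log n+O(1)$$
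*rounds and with probability at least $1-\delta$,*
$$m_i=\theta^*+\frac1{\sqrt n}(J^TD_iJ)^{-1}J^TD_i\,\xi+o(n^{-1/2})\qquad\text{for all }i. \tag{5}$$
*Here $J$ stacks the Jacobians $J_j=Dg_j(\theta^*)$ for $j\in\mathcal I$, and $\xi$ is standard normal. The matrix $D_i$ is deterministic and diagonal, constant on each agent's block, with entries in $[c,1]$. Batches may be empty, and no sample is used twice. The remainder is uniform over the models, and constants may also depend on $W$ and $\delta$.*

*If $\sum_{j\in[N]}\operatorname{rank}Dg_j(\theta^*)=d$, the leading term in (5) has covariance $(nJ^TJ)^{-1}$, the inverse Fisher information of all the data.*

**Remark 4.** Corollary 1 holds for every fixed $\rho$, so it also applies to protocols given the same initialization as in Theorem 2. For $s=2$ and polylogarithmic $B$, every such protocol needs $\mu\log_2\log n-O(\log\log\log n)$ rounds. The Gaussian rule therefore has the optimal leading constant on every strongly connected directed graph.

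## 4 Consequences for Network Design

The experiments in [1] vary the pooling weights and the placement of the data. We examine the same choices by evaluating the theorems.

### 4.1 Design of the Social Interaction Matrix

In Theorem 2, the leading term of the round count depends only on which entries of $W$ are positive. Their values affect the constants and the permitted initialization error. This differs from the fixed-batch regime of [1], where eigenvector centrality enters the rate itself.

On an undirected graph, $\mu$ is the largest distance between two informative agents. A star with at least two informative leaves has $\mu=2$. If all $N$ agents on a ring are informative, then $\mu=\lfloor N/2\rfloor$ with two-way links. With one-way links $\mu=N-1$, attained by visiting the agents against the direction of the edges.

### 4.2 Effect of the Data Partition

Take a path of three agents, with $d=4$ and $s=2$. One agent contributes two directions and the others contribute one each. Recursion (3) gives the following values.

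| $(r_1,r_2,r_3)$ | $(a_j(1))_j$ | $(a_j(2))_j$ | $(e_i(3))_i$ |
|---|---|---|---|
| $(1,2,1)$ | $(2/3,\ 1,\ 2/3)$ | $(2,\ 7/3,\ 2)$ | $(2,\ 10/3,\ 2)$ |
| $(2,1,1)$ | $(1,\ 2/3,\ 2/3)$ | $(5/3,\ 22/9,\ 1)$ | $(1,\ 3,\ 5/3)$ |

Ignoring logarithms and the sampling floor, the worst error after three rounds is $B^{-2}$ when the most informative agent is in the middle. It is $B^{-1}$ when that agent is at an end. In this example, the advantage of central placement observed in [1] persists even when the protocol is optimized for each placement.

Over many rounds, mutual proximity matters instead. If there are only two informative agents, placing them on adjacent peripheral vertices gives $\mu=1$. Placing them on two hubs at distance $D$ gives $\mu=D$.

## 5 Conclusion

For smooth private regression models, we determined the optimal exponent relating error, message size and rounds on every time-varying directed network. Exchanging projected posteriors attains it. For $C^2$ models on fixed strongly connected graphs, the Gaussian rule of [1] with a good initialization and growing batches is round-optimal to leading order among protocols with polylogarithmic messages.

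Our constants depend on $d$ and $N$, and we do not bound local computation. The lower bound uses both the privacy and the finite smoothness of the likelihoods. Unequal link capacities, and the gain available from guaranteed overlap between agents, remain open.

# Supplementary Material

## S.1 Proof of Theorem 1: Upper Bound

**Constants.** Choose $C_0$ so that, with probability at least $0.9$, $|\bar y_j-g_j(\theta^*)|\le\varepsilon/2$ for all $j$. We work on this event. By Taylor's theorem, we can choose $C_1\ge\max(4C_0,dK)$ so that every rounded polynomial built by agent $j$ satisfies
$$|\pi_Q-(g_j-\bar y_j)|\le C_1h^s/4=u/4\qquad\text{on }Q. \tag{6}$$
Since $Q$ meets $S_j$, the coefficients of $\pi_Q$ are bounded by a constant. Admissibility gives $h^s\ge c/\sqrt n$. Each cube and its polynomial therefore take $O(\log n)$ bits. Choose $C_2$ so that $N$ slabs of $k_B$ cubes fit into $B$ bits.

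**Two properties of slabs.** By (6) and $\varepsilon\le u/4$, a new slab of agent $j$ contains $S_j$. By induction, every support contains
$$\{\theta\in\Theta:\ |g_j(\theta)-\bar y_j|\le\varepsilon\text{ for all }j\}.$$
This set contains $\theta^*$ and has positive volume, so the rule is well defined.

Conversely, every point of a slab labeled $j$ of width $u$ satisfies
$$|g_j(\theta)-g_j(\theta^*)|\le u. \tag{7}$$
For constructed slabs this follows from (6), and for trivial slabs from $C_1\ge dK$.

**Widths.** Put $b=B/(C\log n)\ge1$, with $C$ chosen below, and $C_3=2^s\max(C_1,4)$. We claim that the slab built by $j$ in round $t$ has width at most
$$C_3\max\{\varepsilon,b^{-a_j(t)}\}. \tag{8}$$
This holds at $t=0$ for the trivial slab. Suppose it holds before round $t$. Each relay forwards the narrowest slab it has for every other agent. Hence agent $j$ begins round $t$ holding, for every $k\ne j$, a slab of width
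$$u_k\le C_3\max\{\varepsilon,b^{-a_{jk}(t-1)}\}.$$

Set $u_j=2\varepsilon$. By (7) and Step 1, $G(S_j)$ lies in a box that has $r_k$ sides of length $2u_k$ for each $k$. Cover this box by cubes of side $h$. By Assumption 2, the preimage of each in $\Theta$ has diameter $O(h)$. Thus the number of dyadic cubes of side $h$ meeting $S_j$ is at most a constant times
$$\prod_k\max(1,u_k/h)^{r_k}.$$

Take the smallest admissible $h\ge b^{-x_j(t)}$. Admissibility gives $\varepsilon\le C_1h$, so by (3) the count is at most
$$C_4\,b^{\sum_{k\ne j}r_k(x_j(t)-a_{jk}(t-1))_+}=C_4b.$$
The constant $C_4$ does not depend on $C$, so we may choose $C$ large enough that $C_4b\le k_B$. The agent then uses this resolution or a finer one. By minimality of $h$, either $h/2<b^{-x_j(t)}$ or $C_1(h/2)^s<4\varepsilon$. Both cases give (8).

Finally, (7), (8) and the local confidence constraint give
$$|G(\hat\theta_i(t))-G(\theta^*)|\le C_3\max\{\varepsilon,b^{-e_i(t)}\}.$$
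Assumption 2 converts this into the stated bound. ∎

## S.2 Proof of Theorem 1: Lower Bound

The bound $c/\sqrt n$ holds even with unlimited communication. Take $G$ to be the identity, set all other outputs to zero, and test between two parameters at distance a small multiple of $n^{-1/2}$.

For the second term, fix a protocol and a final round $T$. We construct a random model whose true parameter is found by following pointers through private tables.

### The random model

Assign each coordinate $v\in[d]$ to an agent, so that agent $j$ owns $r_j$ coordinates. In this section, a cube of generation $p$ is a half-open dyadic cube of side $2^{-p}$ in $[0,1)^d$. Put
$$L=\lceil\log_2n\rceil,\qquad\gamma=\frac1{100dL},\qquad p(l)=\max\Big\{0,\Big\lfloor\frac{l-\lambda}{s}\Big\rfloor\Big\},$$
where the positive integer $\lambda$ is chosen below.

For every $v\in[d]$, $l\in[L]$ and cube $Q$ of generation $p(l)$, draw an independent fair bit $Z_{v,l}(Q)$. We call these bits *entries*. The *table* $Z_j$ of agent $j$ consists of the entries of its coordinates.

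Define $\theta^*_v=\sum_{l\le L}2^{-l}z_{v,l}$, where
$$z_{v,l}=Z_{v,l}\big(\text{the cube of generation }p(l)\text{ containing }\theta^*\big). \tag{9}$$
Since $p(l)<l$, this defines the digits recursively. They are independent fair bits, because each is read from a fresh array at a location determined by earlier digits. We call the entry read in (9) the *active entry* of digit $(v,l)$.

For a cube $Q$ of generation $p\ge1$, choose a smooth bump $\varphi_Q$ with values in $[0,1]$, supported in the interior of $Q$. It equals $1$ at distance at least $\gamma2^{-p}$ from the boundary, and its derivatives up to order $s$ are at most $C(2^p/\gamma)^s$. For generation $0$, let $\varphi_Q\equiv1$ on $\mathbb R^d$. The owner of coordinate $v$ receives the output
$$G_v(\theta)=\theta_v-\sum_{l\le L}2^{-l}\sum_QZ_{v,l}(Q)\varphi_Q(\theta).$$
All remaining outputs are zero.

If $p(l)\ge1$, then $sp(l)\le l-\lambda$. Bumps of one generation have disjoint supports, so the derivatives of the double sum of orders $1,\dots,s$ are at most $CL2^{-\lambda}\gamma^{-s}$. Choose $\lambda$, with $2^\lambda\le CL^{s+1}$, so that this bound is at most $\rho^s/(2d)$ and $2^{-\lambda}\le\gamma$.

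The rescaled model $\rho G(\cdot/\rho)$, with parameter $\rho\theta^*$, then satisfies Assumptions 1 and 2. Indeed, its Jacobian is everywhere within $1/2$ of the identity. Rescaling changes errors only by the constant factor $\rho$, so we continue on the unit cube.

Whenever $p(l)\ge1$, we have $L-p(l)\ge\lambda$. The probability that a given coordinate of $\theta^*$ lies within $\gamma2^{-p(l)}$ of the boundary of its cube is therefore at most $2\gamma+2^{-\lambda}\le3\gamma$. So, with probability at least $0.97$, every relevant bump equals $1$ at $\theta^*$, and then $G(\theta^*)=0$.

We may consequently replace all observations by centered noise, changing the average success probability by at most $0.03$. This noise and the protocol's randomness are independent of the tables, and we condition on both. We are left with a deterministic protocol on independent uniform tables.

### Entries revealed by a local history

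Put $\eta=1/(dL)$. The next lemma is the density-restoring partition of [17]. We include its short proof.

**Lemma 1.** *Every $X\subset\{0,1\}^m$ can be partitioned into cells, each with a set $F\subset[m]$ of coordinates that are constant on that cell, such that:*

*(a) If $Z$ is uniform on a cell and $S\cap F=\varnothing$, then $\mathsf P(Z_S=w)\le2^{-(1-\eta)|S|}$ for every $w$.*

*(b) For every $f$, the cells with $|F|\ge f$ contain at most $2^{m-\eta f}$ points in total.*

*Proof.* Let $X'$ be the part of $X$ not yet assigned. Choose a largest $F$ for which some value of $Z_F$ occurs on at least a fraction $2^{-(1-\eta)|F|}$ of $X'$. The empty set always qualifies. Make the corresponding points a cell, and repeat. A violation of (a) would allow $F$ to be enlarged.

When a cell is created,
$$|X'|\le2^{(1-\eta)|F|}\,2^{m-|F|}=2^{m-\eta|F|}.$$
Apply this to the first cell with $|F|\ge f$. That cell and all later ones lie in $X'$, which proves (b). ∎

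Fix one such partition for every set $X$. Let $X_j(t)$ be the set of tables that, given the messages actually received by $j$ before round $t$, would produce the messages actually sent by $j$ through round $t$. Let $F_j(t)$ be the set of fixed entries of the cell of $X_j(t)$ that contains $Z_j$. At $t=0$ there is a single cell and $F_j(0)=\varnothing$.

Once the other tables are fixed, the outgoing messages of $j$ determine its incoming messages. At most $2^{NBT}$ sets $X_j(t)$ can therefore occur. Put
$$f=\big\lceil\eta^{-1}\big(NBT+\log_2(100NT)\big)\big\rceil .$$
Lemma 1(b) and a union bound give
$$\mathsf P\big(|F_j(t)|\ge f\text{ for some }j\text{ and }t\le T\big)\le NT\,2^{NBT-\eta f}\le0.01. \tag{10}$$

Define $\beta$ by
$$2^\beta=200\,TdLf\,2^{d(\lambda+1)}.$$
Then $2^\beta\le CBT^2\log^Cn$. We say that round $t$ *leaks* if, for some agent $j$, the set $F_j(t)$ contains the active entry of a digit $(v,l)$ with $l>\beta a_j(t)$.

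### Uncertainty in the absence of leaks

The *view* of an agent after round $t$ consists of its table and the messages it has received through that round.

**Lemma 2.** *Let $\mathcal C$ be a family of at most $m$ cubes of generation $p\le L$, determined by the view of agent $i$ after round $t$. Then*
$$\mathsf P\Big(\theta^*\in\bigcup\mathcal C,\ \text{no round up to }t\text{ leaks}\Big)\le2m\cdot2^{-\sum_{k\ne i}r_k(p-\beta a_{ik}(t))_+}.$$

*Proof.* Write $t_k=\sigma_{ik}(t)$ for $k\ne i$. Condition on $Z_i$ and on the messages sent by each $k\ne i$ through round $t_k$. This record includes everything that $i$ receives through round $t$. It therefore determines the view of $i$, its outgoing messages through round $t$, and $\mathcal C$.

The record is closed under causation. If $k'\ne i$ sends to $k\ne i$ in a round $u<t_k$, that message can reach $i$ by the end of round $t$. Thus $u\le t_{k'}$, and the message is recorded. It follows that the record determines every $X_k(t_k)$.

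Any tables that produce the record lie in these sets. Conversely, induction on the round shows that any choice of tables from these sets reproduces the record. The conditional law of $(Z_k)_{k\ne i}$ is therefore uniform on $\prod_{k\ne i}X_k(t_k)$.

Condition further on the cell that contains each $Z_k$. The tables remain independent, and each is uniform on its cell. Call an entry *fixed* if it belongs to $Z_i$ or to some $F_k(t_k)$, and *free* otherwise. Let $\tilde{\mathsf P}$ be the law that keeps the fixed entries at their values and makes all free entries independent and fair.

By (9), specifying the whole digit string of $\theta^*$ amounts to prescribing $dL$ entries. If the prescription contradicts a fixed entry, it has probability zero under both laws. Otherwise it prescribes some number $m'\le dL$ of free entries. By Lemma 1(a) and independence, its conditional probability is at most
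$$2^{-(1-\eta)m'}\le2\cdot2^{-m'}.$$
Hence the conditional law of the digit string is bounded by twice its law under $\tilde{\mathsf P}$.

Let $U$ be the set of digits $(v,l)$ whose owner $k$ is not $i$ and which satisfy $\beta a_k(t_k)<l\le p$. Then
$$|U|\ge\sum_{k\ne i}r_k(p-\beta a_{ik}(t))_+ .$$
In the absence of leaks, all active entries of $U$ are free. For a cube $Q\in\mathcal C$, the condition $\theta^*\in Q$ determines both the locations and the values of these entries. If one of the locations is fixed, $Q$ contributes nothing to the event in the lemma. Otherwise $\tilde{\mathsf P}(\theta^*\in Q)\le2^{-|U|}$. Sum over $Q$ and average over the conditioning. ∎

### Completion of the proof

Suppose that round $t$ is the first to leak, through a digit $(v,l)$ owned by $j$, and that $|F_j(t)|<f$. The set $F_j(t)$ is determined by the view of $j$ after round $t-1$. Let $\mathcal C$ consist of the cubes $Q$ for which the entry $Z_{v,l}(Q)$ lies in $F_j(t)$, and let $\mathcal C$ be empty if $|F_j(t)|\ge f$. The leak means that $\theta^*\in\bigcup\mathcal C$.

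Since $l>\beta s\,x_j(t)$, we have $p(l)\ge\beta x_j(t)-\lambda-1$. Equation (3) gives
$$\sum_{k\ne j}r_k\big(p(l)-\beta a_{jk}(t-1)\big)_+\ge\beta-d(\lambda+1).$$
By Lemma 2, this event has probability at most $2f\,2^{d(\lambda+1)-\beta}$. Summing over the at most $TdL$ triples $(t,v,l)$ gives $0.01$. Together with (10), the probability of any leak through round $T$ is at most $0.02$.

Choose an integer $w$, depending only on $d$, with $2\cdot3^d2^{-w}\le0.01$. Put $p=\lceil\beta e_i(T)\rceil+w$. If $p>L$, then $2^{-\beta e_i(T)}\le C/n$, and the bound $c/\sqrt n$ already proves the claim.

Otherwise, $|\hat\theta_i(T)-\theta^*|\le2^{-p}$ places $\theta^*$ in one of at most $3^d$ cubes of generation $p$, determined by the view of $i$. By (4), the sum in Lemma 2 is at least $w$. The average success probability in the original experiment is therefore at most
$$0.01+0.02+0.03<0.9.$$
Thus $R_i(T)\ge\rho2^{-p}\ge c\,2^{-\beta e_i(T)}$, as required. ∎

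## S.3 Proof of Corollary 1

For $j\in\mathcal I$, define
$$\tau_j(1)=1,\qquad\tau_j(l+1)=\max_{k\in\mathcal I\setminus\{j\}}\big(\tau_k(l)+\operatorname{dist}(k,j)\big). \tag{11}$$
Then $\tau_j(l)-1$ is the largest weight of a walk with $l-1$ steps ending at $j$, in the complete loopless digraph on $\mathcal I$ weighted by distances.

Any such walk splits into cycles and a path of fewer than $N$ steps. Conversely, one can follow a cycle of maximal mean and finish with a step to $j$. Hence
$$\tau_j(l)=\mu l+O(1). \tag{12}$$
Also, $\tau_j(l+1)>\tau_k(l)$ for all $j,k\in\mathcal I$. For $k\ne j$ this follows from (11), and for $k=j$ it follows by prepending a step to a walk.

The water level in (3) exceeds the lowest floor of positive width by at least $1/d$ and at most $1$. On a fixed graph, the floors are $a_k((t-\operatorname{dist}(k,j))_+)$. Put $E_0=0$ and $E_l=s(E_{l-1}+1)$. Induction on $l$, using (11), gives
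$$t\ge\tau_j(l)\ \Rightarrow\ a_j(t)\ge E_l/d,\qquad\quad t<\tau_j(l+1)\ \Rightarrow\ a_j(t)\le E_l .$$
Since $s^l\le E_l\le2s^l$ for $l\ge1$, equations (4) and (12) give $e_i(t)\le Cs^{t/\mu}$ for all $t$, and $e_i(t)\ge cs^{t/\mu}$ for $t\ge N$.

For large $n$, $B\ge\log^2n$ and $t\le\log n$, both effective budgets in Theorem 1 lie between $B^{1/3}$ and a fixed power of $B$. Error $C'/\sqrt n$ therefore requires $e_i(t)\ge c\log n/\log B$, and is achieved once $e_i(t)\ge C\log n/\log B$. Taking logarithms proves the result. The resulting round counts are $O(\log\log n)$, so the restriction $t\le\log n$ is harmless. ∎

## S.4 Proof of Theorem 2

For the analysis, translate parameters and observations so that $\theta^*=0$ and $g_j(0)=0$.

### One projection step

**Lemma 3.** *Let $g$ be one of the $g_j$, and write $H=Dg(0)$. Consider (1) with $q=\mathcal N(m,P^{-1})$, $P\succeq\nu I$ and $\bar y=\xi/\sqrt M$. Define the linearized update by*
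$$P^\circ=P+MH^TH,\qquad P^\circ m^\circ=Pm+\sqrt M\,H^T\xi .$$
*Then $\|m^\circ\|_{P^\circ}^2\le\|m\|_P^2+\|\xi\|^2$.*

*Suppose also that $A\ge1$ bounds each of $\|m\|_P^2$, $\|\xi\|^2$ and $\log(1+M/\nu)$, and that $\zeta:=A\sqrt M/\nu\le1$. Then a minimizer of (1) exists, and every minimizer $\mathcal N(m',P'^{-1})$ satisfies*
$$-C\zeta P^\circ\preceq P'-P^\circ\preceq C\zeta P^\circ,\qquad\|m'-m^\circ\|_{P^\circ}\le C\zeta,$$
*where $C$ depends only on $d$ and $K$.*

*Proof.* Completing the square gives, for some $\kappa\ge0$,
$$\|\theta-m\|_P^2+M\|H\theta-\bar y\|^2=\|\theta-m^\circ\|_{P^\circ}^2+\kappa .$$
Evaluating at $\theta=0$ proves the first assertion and shows that $\kappa\le2A$.

Let $q^\circ=\mathcal N(m^\circ,(P^\circ)^{-1})$. If $g$ is replaced by $H\theta$, the objective at $q^\circ$ equals
$$\tfrac12\log\det(P^\circ P^{-1})+\kappa/2\le CA.$$
Also $\|g(\theta)-H\theta\|\le C\|\theta\|^2$ and $\mathbb E_{q^\circ}\|\theta\|^4\le CA^2/\nu^2$. Hence $M\,\mathbb E_{q^\circ}\|g-H\theta\|^2\le C\zeta^2$, and so $\Phi(q^\circ)\le CA$.

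The KL term has compact sublevel sets among nondegenerate Gaussians, and $\Phi$ is continuous. Thus a minimizer $q'$ exists, and $\Phi(q')\le CA$. Write $\mathbb E'$ for expectation under $q'$. The formula for the Gaussian KL divergence and the inequality $y-1-\log y\ge y/2-1$ give $\mathbb E'\|\theta-m\|_P^2\le CA$. Consequently,
$$\mathbb E'\|\theta\|^2\le CA/\nu,\qquad\mathbb E'\|g-\bar y\|^2\le CA/M. \tag{13}$$

Put $\psi=\frac M2\|g-\bar y\|^2$. Differentiating (1) in the mean and the covariance gives the stationarity equations [22, 23]
$$P(m'-m)+\mathbb E'\nabla\psi=0,\qquad P'=P+\mathbb E'\nabla^2\psi .$$
Differentiation under the integral is valid because $\psi$ and its first two derivatives grow at most polynomially.

Let $\Delta(\theta)=Dg(\theta)-H$, so that $\|\Delta\|\le C\|\theta\|$. For any vector $u$,
$$u^T(P'-P^\circ)u=M\,\mathbb E'\big[\,2\langle Hu,\Delta u\rangle+\|\Delta u\|^2+\langle g-\bar y,D^2g[u,u]\rangle\,\big].$$
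We have $\sqrt M\|Hu\|\le\|u\|_{P^\circ}$ and $\sqrt\nu\|u\|\le\|u\|_{P^\circ}$. By (13), the absolute value of the right side is at most
$$C\Big(\frac{\sqrt{MA}}\nu+\frac{MA}{\nu^2}\Big)\|u\|_{P^\circ}^2\le C\zeta\|u\|_{P^\circ}^2 .$$

The equation for the mean rearranges to
$$P^\circ(m'-m^\circ)=-MH^T\,\mathbb E'[g-H\theta]-M\,\mathbb E'[\Delta^T(g-\bar y)].$$
Pair this with vectors $u$ satisfying $\|u\|_{P^\circ}=1$. The same two inequalities, Cauchy–Schwarz and (13) yield
$$\|m'-m^\circ\|_{P^\circ}\le C\sqrt M\,\frac A\nu+C\,\frac M{\sqrt\nu}\sqrt{\frac A\nu}\sqrt{\frac AM}\le C\zeta .\qquad∎$$

### The schedule

Let $\alpha_0\ge6$ be a large constant, chosen below. The constants used to choose it do not depend on $\alpha_0$ or $\rho$. Put
$$A_l=\alpha(2^l+l+2).$$
Consecutive values of $2^l+l+2$ have ratio at most $2$. For large $n$ we can therefore choose $L$ and $\alpha\in[\alpha_0,2\alpha_0]$ with $A_L=\log n$. Then $L=\log_2\log n+O(1)$, and
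$$\alpha2^l\le A_l\le3\alpha2^l,\qquad A_{l-1}-A_l/2=\alpha l/2 . \tag{14}$$

All agents start with precision $e^{A_0}I$ and with mean at the same corner of $\Theta$. Taking $\rho_0=e^{-3\alpha_0}/\sqrt d$ ensures that $\|m_i\|_{P_i}\le1$ initially.

Agent $j\in\mathcal I$ uses a batch of size $M_l$ in round $\tau_j(l)$, as defined in (11), where
$$M_l=\lfloor e^{A_l}\rfloor\quad(1\le l<L),\qquad M_L=n-\sum_{l<L}M_l=n-n^{1/2+o(1)} .$$
All other batches are empty. We stop at $T=\max_j\tau_j(L)+N$, which equals $\mu\log_2\log n+O(1)$ by (12).

Let *stage $l$* begin in round $\min_j\tau_j(l)$ and end just before the next stage, with stage $L$ ending at $T$. By Section S.3, all batches of size $M_l$ fall in stage $l$, and each stage has at most a constant number $C_5$ of rounds.

Let $\xi_l$ stack the standardized noises of the batches in stage $l$. By Markov's inequality and (14), with probability at least $1-Nd/\alpha_0$,
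$$\|\xi_l\|^2\le A_l\qquad\text{for all }l.$$
We require $\alpha_0\ge Nd/\delta$ and work on this event.

### Comparison with the linearized rule

Let $\bar P_i$ be the precision obtained by using the linearized update in every round, without rounding. Since $W$ is irreducible with positive diagonal, its powers converge to a positive matrix. Thus $(W^u)_{jk}\ge c>0$ whenever $u\ge\max\{1,\operatorname{dist}(k,j)\}$.

Assumption 2 implies $\sum_{k\in\mathcal I}J_k^TJ_k\succeq K^{-2}I$. By (11), just before agent $j$ takes its batch in stage $l$,
$$\bar P_j\succeq c\,e^{A_{l-1}}I. \tag{15}$$
For $l=1$, this bound comes from the prior.

We prove by induction over rounds that, throughout stage $l$,
$$\tfrac12\bar P_i\preceq P_i\preceq2\bar P_i,\qquad\|m_i\|_{P_i}\le2\Big(1+2C_5\sum_{l'=1}^l\sqrt{A_{l'}}\Big)\le C\sqrt{A_l}. \tag{16}$$

Suppose (16) holds before an update. Apply Lemma 3 with $A=CA_l$ and $\nu=ce^{A_{l-1}}$. By (14), $\zeta\le CA_le^{-\alpha l/2}$, which is at most $1$ when $\alpha_0$ is large. Hence
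$$(1-\omega_l)P^\circ\preceq P'\preceq(1+\omega_l)P^\circ,\qquad\|m'-m^\circ\|_{P^\circ}\le\omega_l, \tag{17}$$
where $\omega_l=C_6A_le^{-\alpha l/2}$. The same bounds hold trivially for an empty batch.

Round the entries of $m'$ and $P'$, symmetrically in $P'$, to multiples of $n^{-2}$. Since $cI\preceq P^\circ\preceq CnI$, this adds $O(1/n)$ to the errors in (17). For large $n$ it is absorbed by doubling $C_6$, because every $\omega_l$ exceeds a fixed negative power of $\log n$. All entries are $O(n)$, so messages have $O(\log n)$ bits. Outside the noise event they may be truncated arbitrarily.

Now fix $\alpha_0$ so large that $C_5\sum_{l\ge1}\omega_l\le1/2$ for all $\alpha\ge\alpha_0$. The product of the factors $1-\omega_l$ over all rounds is then at least $1/2$, and that of the factors $1+\omega_l$ is at most $2$. Pooling, and adding the same positive semidefinite matrix to both sides, preserve the comparison with $\bar P_i$. This proves the first part of (16).

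For the second part, Lemma 3 and (17) give
$$\|m'\|_{P'}\le(1+\omega_l)\big(\|m\|_P+2\sqrt{A_l}\big).$$
Completing the square in (2) gives $\|m_i\|_{P_i}^2\le\sum_jW_{ij}\|m_j'\|_{P_j'}^2$, so pooling does not increase the maximum of these norms. Iterating from the initial bound $1$ closes the induction.

### The last stage

At the start of stage $L$, (14) and (16) give
$$\|P_i\|\le n^{1/2+o(1)},\qquad\|P_im_i\|\le n^{1/4+o(1)}.$$
During this stage, (16) and (17) give
$$\|P'-P^\circ\|\le C\omega_Ln,\qquad\|P'm'-P^\circ m^\circ\|\le C\omega_L\sqrt{n\log n}.$$
The stage has at most $C_5$ rounds, and pooling is linear in $(P,Pm)$. At round $T$, therefore,
$$P_i=M_LJ^TD_iJ+O(\omega_Ln),\qquad P_im_i=\sqrt{M_L}\,J^TD_i\xi_L+O\big(\omega_L\sqrt{n\log n}\big).$$
Here the $j$-th block of $D_i$ is $(W^{T-\tau_j(L)+1})_{ij}I$, whose diagonal entries lie in $[c,1]$.

Since $\alpha\ge6$, we have $\omega_L=O(\log^{-2}n)$. Moreover, $J^TD_iJ\succeq cI$ and $\|\xi_L\|^2\le\log n$. Solving for $m_i$ proves (5), with $\xi=\xi_L$.

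Finally, suppose that the ranks sum to $d$. Each Jacobian has rank at least $r_j$, so its rank is exactly $r_j$, and agents outside $\mathcal I$ carry no Fisher information. Write $J=U\tilde J$, where $U$ is block diagonal with orthonormal columns and $\tilde J$ is an invertible $d\times d$ matrix. Since $D_i$ is scalar on each block,
$$(J^TD_iJ)^{-1}J^TD_i=\tilde J^{-1}U^T .$$
The leading term in (5) therefore has covariance $(n\tilde J^T\tilde J)^{-1}=(nJ^TJ)^{-1}$. ∎
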